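# How nonlinear must a DeepONet be to invert the Neumann-to-Dirichlet operator? Sharp degree bounds in Electrical Impedance Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abhishek and Strauss showed that a DeepONet can approximate the map from Neumann-to-Dirichlet (N-t-D) operators to conductivities on a finite-dimensional class. We ask how much nonlinearity its branch net needs. Since the input is an operator, a polynomial branch of *fixed* degree may reach every accuracy by reading more measurements. We study the least such degree. For n concentric discs of radii r, r², …, rⁿ it is exactly n: degree n is universal, while degree n − 1 leaves a positive reconstruction error at every width. For arbitrary radii, an affine branch is universal if and only if their logarithms are rationally independent. In dimension three and higher, degree n suffices for any n disjoint smooth interfaces, and this is optimal up to a factor of two. For one disc of unknown centre, radius and conductivity, the least degree is two. These results also say how many moments of a random N-t-D operator determine the law of the conductivity.

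## 1 Introduction

Electrical Impedance Tomography (EIT) images the conductivity of a body from currents and voltages on its surface. Abhishek and Strauss [1] treat this as learning an operator-to-function map. They prove a universal approximation theorem for DeepONets on finite-dimensional classes of piecewise analytic conductivities, and they train a deep branch net on circular anomalies.

On a fixed finite-dimensional input, polynomials of bounded degree are never universal, which is why approximation theorems exclude polynomial activations [13]. The setting of [1] is different. There are finitely many unknowns, but the N-t-D operator supplies infinitely many nonlinear functions of them. It is therefore natural to ask *how much nonlinearity the network has to add*.

Some is needed. In the unit disc, let Λ(r,κ) be the N-t-D operator of a centred disc of radius r and conductivity κ in a unit background. Formula (2) below gives

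$$\tfrac12\Lambda(r,2)+\tfrac12\Lambda(r,\tfrac12)=\Lambda(r^2,\tfrac45).$$

The conductivities do not satisfy this relation, so no affine map reconstructs all three. Our main contributions are as follows.

1. For every n we exhibit an admissible n-dimensional class whose inversion requires a branch of degree exactly n (Theorem 1).
2. We characterize the concentric planar partitions for which an affine branch is universal (Theorem 2). For d ≥ 3 we determine the worst-case degree over all smooth interfaces up to a factor of two (Theorem 3).
3. We show that affine branches fail on the training distribution of [1], and that quadratic branches are universal on its one-anomaly part (Theorem 4).

### 1.1 Mathematical preliminaries

Let Ω ⊂ ℝᵈ be a bounded domain with smooth connected boundary. For $\gamma\in L^\infty_+(\Omega)$ and a mean-free current $g\in L^2_\diamond(\partial\Omega)$, let $u^g_\gamma\in H^1(\Omega)$ have zero boundary mean and satisfy

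$$\int_\Omega\gamma\nabla u_\gamma^g\cdot\nabla v\,dx=\int_{\partial\Omega}gv\,dS\qquad\text{for all }v\in H^1(\Omega).$$

The N-t-D operator is $\Lambda_\gamma g=u^g_\gamma|_{\partial\Omega}$, and its shifted version is $\tilde\Lambda_\gamma=\Lambda_\gamma-\Lambda_1$. We write $B_r$ for the centred ball of radius r.

Let Σ₁, …, Σₙ be pairwise disjoint, closed, connected, smooth hypersurfaces in Ω. They cut Ω into n + 1 regions. Let $\gamma_k$ equal $k_0=1$ on the outer region and $k_j$ on the region immediately inside $\Sigma_j$. For fixed $0<\kappa_-<\kappa_+$ put

$$\Gamma(\Sigma_1,\dots,\Sigma_n)=\{\gamma_k:k\in[\kappa_-,\kappa_+]^n\}.$$

We identify this class with the cube. For analytic interfaces it is admissible in the sense of [1]. If Ω is the unit ball and the interfaces are centred spheres of radii $1=r_0>r_1>\dots>r_n>0$, we write $\Gamma(r_1,\dots,r_n)$.

### 1.2 Related research

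Neural operator approximation of the EIT inverse map is studied in [1, 5, 6], and size bounds under logarithmic stability are given in [20]. These results use non-polynomial activations. Polynomial reconstructions arise from the inverse Born series and from series reversion [2, 7, 16]. There, accuracy is gained by raising the degree, near a known background. Harrach and Seo [11] showed that one linearized step preserves the outer shape of an anomaly, which does not concern its conductivity values.

The closest work is that of Cârstea [3] on random Schrödinger potentials. In a general class, low-order moments of the Dirichlet-to-Neumann map, such as its mean and covariance, need not determine the mean potential. The positive results there use the full law of the boundary map or averaged interior data. By Lemma 1, our theorems identify the order of boundary moments that determines the law. We know of no earlier result of this kind with a sharp threshold above one. The use of a linear medium's dependence on its parameters as a source of nonlinearity is known in optical computing [19].

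Several of our tools are borrowed. The link between equal-thickness layers and the Schur algorithm is classical. Assigning one variable to each layer follows Gibson [9]. Disproving density by a differential operator is standard for ridge functions [14], and the dimension count in Section 4.1 is of the type used by Lipshitz [15].

## 2 The Learning Problem with a Polynomial Branch Net

Let Γ be one of the classes above, or a compact class of discs as in Section 5. A *measurement* is a function $\gamma\mapsto\langle\tilde\Lambda_\gamma g,g'\rangle$ on Γ. Let $\mathcal P_m\subset C(\Gamma)$ consist of the real polynomials of total degree at most m in finitely many measurements. A *DeepONet of degree m* is a map

$$\mathcal G(\tilde\Lambda_\gamma)=\tau_0+\sum_{i=1}^Pp_i(\gamma)\,\tau_i,\qquad p_i\in\mathcal P_m,$$

where the trunk functions $\tau_i$ are ReLU networks on Ω. There is no restriction on P, on the number of measurements or on the weights.

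**Definition 1.** The *inversion degree* $\deg_{\rm inv}\Gamma$ is the least m such that, for every ε > 0, some DeepONet of degree m satisfies

$$\sup_{\gamma\in\Gamma}\|\gamma-\mathcal G(\tilde\Lambda_\gamma)\|_{L^2}\le\varepsilon.$$

The *universality degree* $\deg_{\rm univ}\Gamma$ is the least m such that $\mathcal P_m$ is dense in C(Γ). An *m-annihilator* is a finite signed Borel measure μ on Γ with $\int p\,d\mu=0$ for all $p\in\mathcal P_m$.

**Lemma 1.**

(a) *The following are equivalent: $\mathcal P_m$ is dense; every m-annihilator is zero; every probability measure on Γ is determined by the joint moments of order at most m of the measurements.*

(b) *If these hold, every continuous map Γ → L²(Ω) is a uniform limit of DeepONets of degree m. In particular $\deg_{\rm inv}\le\deg_{\rm univ}$.*

(c) *Let π be a probability measure and let μ = wπ be a nonzero m-annihilator, with w ∈ L²(π). Every DeepONet of degree m satisfies*

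$$\Big(\int\|\gamma-\mathcal G(\tilde\Lambda_\gamma)\|_{L^2}^2\,d\pi\Big)^{1/2}\ge\frac{\|\int\gamma\,d\mu\|_{L^2}}{\|w\|_{L^2(\pi)}}.$$

*Proof.* Part (a) follows from the Hahn–Banach and Riesz theorems, since a measure of total mass zero is a multiple of a difference of probability measures.

For (b), the range of the map is compact, so its expansion in an orthonormal basis converges uniformly. Truncate the expansion. Then approximate the coefficients from $\mathcal P_m$ and the basis functions by ReLU networks.

For (c), use $\int\mathcal G\,d\mu=0$ and the Cauchy–Schwarz inequality. ∎

**Remark 1.** By (b), our upper bounds also cover the target $\Phi^{-1}\circ\gamma$ of [1] for any link function Φ. The electrode decoder of [1] is linear. Whenever the decoded electrode data converge to $\tilde\Lambda_\gamma$ uniformly on Γ, as in the encoding step of [1], the upper bounds therefore hold for electrode inputs with the same degree. Our lower bounds concern continuum measurements.

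For $\Gamma(r_1,\dots,r_n)$, the operator $\Lambda_\gamma$ acts on spherical harmonics of degree ℓ ≥ 1 by a scalar $\lambda_\ell(k)$. Hence $\mathcal P_m$ has the same closure as the span of the products of at most m eigenvalues. Suppose a differential operator L in k, with polynomial coefficients, annihilates all these products. Integration by parts then shows that

$$\mu=(L^*\phi)\,dk\ \text{ is an }m\text{-annihilator for every }\phi\in C_c^\infty((\kappa_-,\kappa_+)^n).\tag{1}$$

**Lemma 2.** *Let d = 2 and $\rho_j=(k_{j-1}-k_j)/(k_{j-1}+k_j)$. Define*

$$f_n=\rho_n,\qquad f_j=\frac{\rho_j+x_{j+1}f_{j+1}}{1+\rho_jx_{j+1}f_{j+1}},\qquad F(x_1,\dots,x_n)=\frac{1+x_1f_1}{1-x_1f_1}.\tag{2}$$

*Then F is holomorphic in the unit polydisc and bounded uniformly in k ∈ Γ. Moreover, $\ell\lambda_\ell$ is the value of F at $x_j=(r_j/r_{j-1})^{2\ell}$.*

*Proof.* In each layer the radial factor of the solution is a multiple of $s^\ell+\beta s^{-\ell}$, with β = 0 in the core. Put $b=\beta s^{-2\ell}$. The quantity

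$$\gamma\, s\,\partial_su/u=\gamma\ell\,\frac{1-b}{1+b}$$

is continuous in s. So b changes to $(\rho_j+b)/(1+\rho_jb)$ on crossing $r_j$ outwards, and it is multiplied by $x_j$ between $r_j$ and $r_{j-1}$. This gives (2). On the closed polydisc each $|f_j|$ is bounded away from 1, uniformly in k. ∎

## 3 Main Approximation Theorem

**Theorem 1.** *Let Ω be the unit disc, let 0 < r < 1, and let $\Gamma=\Gamma(r,r^2,\dots,r^n)$. Then*

$$\deg_{\rm inv}\Gamma=\deg_{\rm univ}\Gamma=n.$$

*Moreover, let π be a probability measure on Γ that dominates a positive multiple of Lebesgue measure on some nonempty open set. Then there is c > 0 such that every DeepONet of degree n − 1 satisfies*

$$\int\|\gamma-\mathcal G(\tilde\Lambda_\gamma)\|_{L^2}^2\,d\pi\ge c.$$

*Proof.* All the variables in (2) now coincide, and we write

$$F(x)=F(x,\dots,x)=\sum_{s\ge0}c_s(k)x^s,\qquad c_0=1,\qquad \ell\lambda_\ell=F(r^{2\ell}).$$

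By Lemma 4 in the Appendix, F = B/A for coprime polynomials A and B of degree at most n. Write

$$A(x)=\prod_{i=1}^n(1-\alpha_ix).$$

The coefficients of A determine k, and A has degree exactly n if $\rho_n\ne0$. We prove the two bounds in turn.

### 3.1 Degree n suffices

Let μ be an n-annihilator. The function $\int F(\xi_1)\cdots F(\xi_n)\,d\mu$ is holomorphic in the polydisc. It vanishes when every $\xi_i$ lies in the sequence $(r^{2\ell})_{\ell\ge1}$, so it vanishes identically. Thus

$$\int c_{s_1}\cdots c_{s_n}\,d\mu=0\qquad\text{for all }s_1,\dots,s_n\ge0.\tag{3}$$

Define a linear functional on polynomials by $\mathcal M(t^s)=c_{s+1}$. Since AF has degree at most n, $\mathcal M$ vanishes on all multiples of $A^*(t)=\prod_i(t-\alpha_i)$. Put

$$H=\det[c_{i+j-1}]_{i,j=1}^n.$$

Given integers $0\le s_1<\dots<s_n$, reduce $t^{s_i}$ modulo $A^*$ to $\sum_{j=1}^n R_{ij}t^{j-1}$. Applying $\mathcal M$ to its products with $1,t,\dots,t^{n-1}$ gives

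$$\det[c_{s_i+j}]_{i,j=1}^n=H\det R.$$

Evaluating the same reduction at the roots gives

$$\det R=\det[\alpha_j^{s_i}]\big/\det[\alpha_j^{i-1}],$$

extended by continuity to repeated roots. These quotients are the Schur polynomials. They span the symmetric polynomials in α, that is, all polynomials in the coefficients of A.

By (3), the measure Hμ annihilates this algebra. The algebra contains the constants and separates the points of Γ. Hence Hμ = 0 by the Stone–Weierstrass theorem.

We claim that H ≠ 0 when $\rho_n\neq0$. Otherwise some nonzero polynomial q of degree less than n satisfies $\mathcal M(qt^j)=0$ for 0 ≤ j < n, and hence for all j. This says that $x^{\deg q}q(1/x)F(x)$ is a polynomial. That is impossible, because F has n poles counted with multiplicity.

So μ is carried by $\{\rho_n=0\}$. If n = 1, this set has at most one point, and μ = 0 because its total mass is zero. If n > 1, this set is $\Gamma(r,\dots,r^{n-1})$, and μ = 0 by induction. Therefore $\deg_{\rm univ}\Gamma\le n$.

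### 3.2 Degree n − 1 does not suffice

Put m = n − 1. We construct a differential operator that annihilates all products of m values of F but does not annihilate $k_n$.

All identities involved are rational, so we may compute wherever it is convenient. By Lemma 4 we may take distinct $\alpha_1,\dots,\alpha_n\in(0,1)$ as local coordinates on the positive k. Set

$$y_i=\frac{\alpha_i+\alpha_i^{-1}}2,\qquad \eta_i=\frac{2\alpha_i}{1-\alpha_i^2}=(y_i^2-1)^{-1/2},$$

$$\Delta=\prod_{i<j}(y_j-y_i),\qquad\Delta_i=\frac{\Delta}{\prod_{j\ne i}(y_j-y_i)}.$$

Each $\Delta_i$ is a polynomial of degree less than n in each variable $y_l$.

*Step 1: formulas for F and $k_n$.* We have $|1-\alpha_ie^{i\theta}|^2=2\alpha_i(y_i-\cos\theta)$. So Lemma 4 and partial fractions give, for some Z > 0 independent of θ,

$$Z\operatorname{Re}F(e^{i\theta})=\prod_{i}\frac1{y_i-\cos\theta}=\frac1\Delta\sum_i\frac{\Delta_i}{y_i-\cos\theta}.\tag{4}$$

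On the unit circle, $(y_i-\cos\theta)^{-1}$ is the real part of $\eta_i(1+\alpha_ix)/(1-\alpha_ix)$. Since F(0) = 1, it follows that

$$\Delta Z\,F(x)=\sum_i\Delta_i\,\eta_i\,\frac{1+\alpha_ix}{1-\alpha_ix},\qquad\Delta Z=\sum_i\Delta_i\eta_i.\tag{5}$$

At x = 1, recursion (2) gives $F(1)=\prod_j(1+\rho_j)/(1-\rho_j)=1/k_n$. Taking θ = 0 in (4), we obtain

$$k_n=Z\prod_i(y_i-1).\tag{6}$$

*Step 2: the operator.* With N = n², define

$$Lh=\Delta^m\,\partial_{y_1}^N\cdots\partial_{y_n}^N\big((\Delta Z)^mh\big).$$

Let $h=F(\xi_1)\cdots F(\xi_m)$. By (5), $(\Delta Z)^mh$ is a sum of terms of the form

$$\Delta_{i_1}\cdots\Delta_{i_m}\,\psi_1(y_{i_1})\cdots\psi_m(y_{i_m}).$$

Since m < n, each term omits some index l from $i_1,\dots,i_m$. That term is a polynomial in $y_l$ of degree less than N. Hence Lh = 0. Shorter products are included, because F(0) = 1.

*Step 3: $Lk_n\ne0$.* The field ℝ(α) has the basis $\prod_{i\in S}\eta_i$, for S ⊂ {1, …, n}, over ℝ(y). Indeed $\alpha_i=y_i-1/\eta_i$, and the substitution $\alpha_i\mapsto1/\alpha_i$ fixes y and changes the sign of $\eta_i$ only. Each $\partial_{y_l}$ preserves the ℝ(y)-line spanned by each basis element.

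By (5) and (6),

$$(\Delta Z)^mk_n=\Delta^{-1}\prod_i(y_i-1)\,\Big(\sum_i\Delta_i\eta_i\Big)^n.$$

If n odd positive exponents sum to n, they all equal one. So the component of this function along $\eta_1\cdots\eta_n$ is

$$n!\,\Delta^{-1}\prod_i(y_i-1)\Delta_i\eta_i\neq0.$$

Every $\partial_{y_l}$ is injective on $\mathbb R(y)\,\eta_1\cdots\eta_n$. Otherwise $R^2/(y_l^2-1)$ would be independent of $y_l$ for some nonzero rational R, although its order along $y_l=1$ is odd. Hence $Lk_n\ne0$.

*Step 4: return to the cube.* The operator L has real rational coefficients in α and is invariant under permutations of the $\alpha_i$. It is therefore an operator with real rational coefficients in the coefficients of A. By Lemma 4, the same is true in the coordinates ρ, and so in k.

Clear denominators. We obtain an operator L with polynomial coefficients in k that annihilates all products of at most m eigenvalues. Also, $Lk_n$ is a nonzero polynomial.

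Choose φ supported in the given open set with $\int\phi\,Lk_n\,dk\ne0$. The annihilator (1) then has a bounded density with respect to π, and $\int k_n\,d\mu\ne0$. Lemma 1(c) gives the error bound. In particular $\deg_{\rm inv}\Gamma\ge n$. ∎

The pairing $\langle\Lambda_\gamma g,g'\rangle$ is conformally invariant. By the Riemann mapping theorem, every smooth simply connected planar domain therefore carries an admissible n-dimensional class of degree exactly n. The theorem also has a direct consequence for network architecture.

**Corollary 1.** *On the class of Theorem 1, consider feedforward branch nets with activation t ↦ t², D hidden layers and unrestricted width. They invert the N-t-D operator to every accuracy if and only if D ≥ log₂ n.*

*Proof.* Sums of squares of affine functions, with signs, produce both products and the identity. Hence these nets realize exactly the polynomials of degree at most $2^D$. ∎

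## 4 Other Interfaces

### 4.1 Arbitrary radii

**Theorem 2.** *Let $\Gamma=\Gamma(r_1,\dots,r_n)$, and let q be the dimension over ℚ of the span of $\log r_1,\dots,\log r_n$. Then*

$$\deg_{\rm univ}\Gamma\ge n/q\quad(d=2),\qquad\deg_{\rm univ}\Gamma\ge n/(q+1)\quad(d\ge3).$$

*For d = 2, we have $\deg_{\rm univ}\Gamma=1$ if and only if q = n.*

*Proof of the lower bounds.* Choose a basis of the additive group generated by the $\log r_j$. The numbers $r_j^{2\ell+d-2}$ are then Laurent monomials, with exponents independent of ℓ, in q quantities depending on ℓ.

Matching the radial solutions $s^\ell$ and $s^{2-d-\ell}$ at the interfaces gives

$$\lambda_\ell=\frac{U(k,w)}{V(k,w)}\quad(d\ge3),\qquad\ell\lambda_\ell=\frac{U(k,w)}{V(k,w)}\quad(d=2),$$

with fixed polynomials U and V. For d = 2, the vector w consists of the q quantities above. For d ≥ 3 it also contains ℓ. Let q′ be its length. The denominator is nonzero at the actual values, being a nonzero multiple of the boundary flux of a nonconstant solution.

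Take independent copies $w^{(1)},\dots,w^{(m)}$ of w. For a multi-index β with |β| ≤ N,

$$\partial_k^\beta\prod_{a=1}^m\frac{U(k,w^{(a)})}{V(k,w^{(a)})}=\frac{U_\beta}{\prod_aV(k,w^{(a)})^{N+1}},$$

where $U_\beta$ has degree O(N) in the mq′ variables $w^{(a)}$. Thus the $\binom{N+n}{n}$ polynomials $U_\beta$ lie in a space of dimension $O(N^{mq'})$ over ℝ(k).

If mq′ < n, this number exceeds (m + 1) times that dimension for large N. We can then find a nontrivial linear relation that holds simultaneously for the products of lengths 0, 1, …, m. After clearing denominators, it is a nonzero operator L as in (1). So a nonzero m-annihilator exists.

*Proof that degree one suffices when d = 2 and q = n.* Let μ be a 1-annihilator, and expand $\int F(x)\,d\mu=\sum_aC_ax^a$. The coefficients are bounded. With $\theta_j=(r_j/r_{j-1})^2$, Lemma 2 gives

$$\sum_aC_a(\theta^a)^\ell=0\qquad\text{for all }\ell\ge1.$$

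The numbers $\theta^a$ are distinct and summable. If some $C_a$ were nonzero, we could divide by the largest $(\theta^a)^\ell$ with $C_a\ne0$ and let ℓ → ∞, obtaining a contradiction. So $\int F(x)\,d\mu=0$ on the whole polydisc.

Say that a measure ν has property (j) if $\int f_j^N\,d\nu=0$ for all N ≥ 0 and all x. Expanding F in $x_1$ shows that μ has property (1). We claim that if ν has property (j) with j < n, then $\psi(\rho_j)\nu$ has property (j + 1) for every smooth ψ.

Indeed, $\int p(f_j)\,d\nu=0$ for every polynomial p. The coefficient of $x_{j+1}^N$ gives

$$\int(D_Np)(\rho_j)\,f_{j+1}^N\,d\nu=0,\qquad(D_Np)(\rho)=\partial_t^N\,p\Big(\frac{\rho+t}{1+\rho t}\Big)\Big|_{t=0}.$$

Here $D_N$ is an ordinary differential operator of order N with leading coefficient $(1-\rho^2)^N$. On a compact subinterval of (−1, 1) we can solve $D_Np=\psi$ with p smooth, and then approximate p by polynomials in $C^N$. This proves the claim.

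Iterating and using $f_n=\rho_n$, we find that μ annihilates all polynomials in ρ. Hence μ = 0. ∎

In the plane, the universality degree thus equals one for almost every choice of radii, yet it is at least n on a dense set of choices.

### 4.2 Arbitrary smooth interfaces in higher dimensions

**Theorem 3.** *Let d ≥ 3. For every Ω and all Σ₁, …, Σₙ as in Section 1.1,*

$$\deg_{\rm univ}\Gamma(\Sigma_1,\dots,\Sigma_n)\le n.$$

*For concentric spheres of radii r, r², …, rⁿ in the unit ball, the degree is at least n/2.*

The second statement is Theorem 2 with q = 1. For the first, number the interfaces so that each precedes those it encloses.

**Lemma 3.** *Let μ be a 1-annihilator on whose support $k_1,\dots,k_{j-1}$ are constant. Then $\int\psi(k_j)\,d\mu=0$ for every continuous ψ.*

*Proof.* Put Σ = $\Sigma_j$. Let W be Ω with the closed regions enclosed by $\Sigma_j,\dots,\Sigma_n$ removed. It is connected, and its boundary contains Σ and ∂Ω. On W the conductivity is the same for all k ∈ supp μ. Let $k_+$ be its value just outside Σ.

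The function $\int u^g_{\gamma_k}\,d\mu$ solves the conductivity equation in W and has zero Cauchy data on ∂Ω. By unique continuation, applied region by region, it vanishes in W and hence on Σ.

For smooth mean-free φ on Σ, let $v_k$ have zero boundary mean and solve

$$\int_\Omega\gamma_k\nabla v_k\cdot\nabla v\,dx=\int_\Sigma\phi v\,dS\qquad\text{for all }v\in H^1(\Omega).$$

Reciprocity gives $\int_{\partial\Omega}v_kg=\int_\Sigma\phi\,u^g_{\gamma_k}$. Thus $\int v_k\,d\mu$ also has zero Cauchy data on ∂Ω, and the same argument yields

$$\int v_k|_\Sigma\,d\mu=0.\tag{7}$$

Let S and K be the operators of Lemma 5. Put

$$\rho=\frac{k_+-k_j}{k_++k_j},\qquad\sigma_k=\frac2{k_++k_j}(I-2\rho K)^{-1}\phi.$$

The jump relations give $k_j\partial_\nu^-S\sigma_k-k_+\partial_\nu^+S\sigma_k=\phi$.

Let χ be a cutoff equal to 1 near Σ whose support meets neither ∂Ω nor another interface. Then $v_k-\chi S\sigma_k$ solves the Neumann problem with source $\gamma_k[\Delta,\chi]S\sigma_k$, where Δ is now the Laplacian. This source is supported away from Σ, where the kernel of S is smooth. Hence, for every s and uniformly in k,

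$$\|v_k-S\sigma_k\|_{L^2(\Sigma)}\le C_s\|\phi\|_{H^{-s}(\Sigma)}.$$

Set $a_i=\int\rho^i(k_++k_j)^{-1}d\mu$, and suppose that $a_i=0$ for all i < I. Expand $(I-2\rho K)^{-1}$ through the term of order I, with remainder. Since S and K have order −1, (7) gives

$$|a_I|\,\|SK^I\phi\|_{L^2(\Sigma)}\le C\|\phi\|_{H^{-I-2}(\Sigma)}.$$

But $SK^I$ has order −I − 1 and a principal symbol that is not identically zero. Testing with rapidly oscillating φ forces $a_I=0$.

So every $a_i$ vanishes. As ρ is a strictly monotone function of $k_j$, the Weierstrass theorem finishes the proof. ∎

*Proof of Theorem 3.* We show by downward induction on j that an (n − j)-annihilator is zero if $k_1,\dots,k_j$ are constant on its support. For j = n it is a point mass of total mass zero.

Assume the statement for j. Let μ be an (n − j + 1)-annihilator with $k_1,\dots,k_{j-1}$ constant. For $p\in\mathcal P_{n-j}$, the measure pμ is a 1-annihilator. Lemma 3 gives $\int\psi(k_j)\,p\,d\mu=0$ for all continuous ψ.

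Disintegrate μ along $k_j$, with respect to the $k_j$-marginal of |μ|. Since $\mathcal P_{n-j}$ is separable, almost every conditional measure is an (n − j)-annihilator. These vanish by the induction hypothesis, so μ = 0. The case j = 0 is the theorem. ∎

## 5 Circular Anomalies of Unknown Position

Let Ω be the unit disc. A quarter of the training set of [1] has a single circular anomaly. Its radius is uniform in [0.05, 0.25], its conductivity is uniform in [5, 9], and its centre is uniform among the permitted positions. Let $\pi_{\rm tr}$ denote the full training distribution, with unit background.

Put $\varphi_a(x)=(a-x)/(1-\bar ax)$. Every disc with closure in Ω equals $\varphi_a(B_r)$ for a unique pair (a, r). Let $\gamma_{a,r,\kappa}$ equal κ on this disc and 1 elsewhere.

**Theorem 4.**

(a) *Let Γ consist of the $\gamma_{a,r,\kappa}$ with parameters in a compact subset of Ω × (0,1) × ((0,∞) ∖ {1}). Then $\deg_{\rm univ}\Gamma\le2$.*

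(b) *The mean square error of DeepONets of degree one under $\pi_{\rm tr}$ is bounded below by a positive constant.*

*For the one-anomaly class of [1], both degrees equal two.*

*Proof.* Put ρ = (1 − κ)/(1 + κ) and $b=b_{r,\kappa}=2\sum_{j\ge1}\rho^j\mathbf 1_{B_{r^j}}$. Then

$$\langle\tilde\Lambda_{\gamma_{a,r,\kappa}}g,g'\rangle=\int_\Omega(b\circ\varphi_a)\,\nabla u_1^g\cdot\nabla u_1^{g'}\,dx.\tag{8}$$

For a = 0, both forms are diagonal in the Fourier basis. By (2), both equal $(2\pi/\ell)\sum_{j\ge1}\rho^jr^{2\ell j}$ on cos ℓθ and on sin ℓθ. General a follows by conformal invariance, as in [8]. In the terminology of [4], $b\circ\varphi_a$ is the Born approximation of the anomaly, up to sign. Below, dm denotes hyperbolic area.

### 5.1 Degree two suffices

The products $\nabla u_1^g\cdot\nabla u_1^{g'}$ span a space containing all polynomials in the plane. So for every continuous e on Ω, the function $\int(b\circ\varphi_a)\,e\,dm$ is a uniform limit on Γ of linear combinations of measurements.

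Identify Ω isometrically with the upper half-plane, and put $P_\beta(a)=\operatorname{Im}a/|a-\beta|^2$ for β ∈ ℝ. For an integer σ ≥ 1, take $e=P_\beta^\sigma$. By Lemma 6 the resulting function is

$$\hat b(\sigma)P_\beta(a)^\sigma,\qquad\hat b(\sigma)=\int b\;\mathsf L_{\sigma-1}(\cosh\delta)\,dm,$$

where $\mathsf L_j$ is the Legendre polynomial and δ is the hyperbolic distance from the centre of the disc.

Let μ be a 2-annihilator, and fix integers σ, σ′ ≥ 1. The a-marginal ω of $\hat b(\sigma)\hat b(\sigma')\mu$ satisfies

$$\int P_\beta^\sigma P_{\beta'}^{\sigma'}\,d\omega=0\qquad\text{for all }\beta,\beta'\in\mathbb R.$$

For 0 < z < 1, translation and scaling give

$$\iint P_\beta(a)^\sigma P_{\beta'}(a)^{\sigma'}|\beta-\beta'|^z\,d\beta\,d\beta'=C(\operatorname{Im}a)^{2+z-\sigma-\sigma'},\qquad0<C<\infty.$$

Hence $\int(\operatorname{Im}a)^s\,d\omega=0$ for s in an interval, and by analyticity for all s ∈ ℂ. This holds for every identification with the half-plane. So ω = 0 by Lemma 6.

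Fix a continuous ψ(a). We have shown that $\int\psi\,\hat b(\sigma)\hat b(\sigma')\,d\mu=0$ for all σ, σ′. Regard b as a function of the Euclidean radius. Since polynomials in cosh δ are dense on bounded intervals,

$$\int\psi(a)\,b(e^{-v})\,b(e^{-v'})\,d\mu=0\qquad\text{for almost all }v,v'>0.$$

With t = −log r we have $b(e^{-v})=2\sum_j\rho^j\mathbf 1_{\{jt<v\}}$. So the left side is four times the distribution function of a finite measure in the (v, v′)-plane. That measure is the sum over i, j ≥ 1 of the images of $\psi\rho^{i+j}\mu$ under (it, jt), and it must vanish.

Let $M_N$ be the t-marginal of $\psi\rho^N\mu$. Restricting to the ray v′ = (N − 1)v gives

$$\sum_{i\ge1}M_{iN}(E/i)=0\qquad\text{for all }N\ge2\text{ and Borel }E\subset(0,\infty).$$

Suppose the $M_N$ with N ≥ 2 are not all zero. Let $t_0>0$ be the infimum of the union of their supports. For $E\subset(0,2t_0)$ only the term i = 1 contributes. So all these measures vanish on $(0,2t_0)$, a contradiction.

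Therefore ρ²μ annihilates every product of a continuous function of a, a continuous function of t and a polynomial in ρ. Since ρ ≠ 0, we get μ = 0. This proves (a).

### 5.2 Degree one does not suffice

Let I = [0.09, 0.1], J₁ = [5, 5 + ε] and J₂ = [9 − ε, 9]. Let $\kappa_i$ be the midpoint of $J_i$, and let $\nu_i$ be the uniform probability on $I\times J_i$. Put

$$b_i=\int b_{r,\kappa}\,d\nu_i,\qquad\chi=\int\mathbf 1_{B_r}\,d\nu_1=\int\mathbf 1_{B_r}\,d\nu_2.$$

Choose a bounded radial ψ ≠ 0 supported in $B_{0.1}$ with $\int\psi\,dm=0$. With ∗ denoting hyperbolic convolution, define a measure in (a, r, κ) by

$$\mu=(\psi*b_2)\,dm\otimes\nu_1-(\psi*b_1)\,dm\otimes\nu_2.$$

Its total mass is zero. By commutativity,

$$\int b_{r,\kappa}\circ\varphi_a\,d\mu=\psi*b_2*b_1-\psi*b_1*b_2=0.$$

So μ is a 1-annihilator by (8). On the other hand,

$$\int\gamma_{a,r,\kappa}\,d\mu=\psi*\chi*\big[(\kappa_1-1)b_2-(\kappa_2-1)b_1\big].$$

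On 0.01 < |x| < 0.09 the bracket is constant, and it tends to 32/3 − 32/5 as ε → 0. For small ε all three factors are nonzero. By Lemma 6, so is their convolution.

On the support of μ we have |a| ≤ 0.2. The Euclidean centre and radius of $\varphi_a(B_r)$ are

$$\frac{a(1-r^2)}{1-r^2|a|^2},\qquad\frac{r(1-|a|^2)}{1-r^2|a|^2}\in[0.08,0.1],$$

and they depend diffeomorphically on (a, r). Thus μ is supported in the one-anomaly class and has a bounded density with respect to $\pi_{\rm tr}$. Lemma 1(c) proves (b), and with (a) it gives the last assertion. ∎

## 6 Conclusion

We have measured how much nonlinearity a DeepONet must add to the N-t-D operator. A fixed degree can suffice for all accuracies, but it may have to equal the number of unknowns, and it can depend on the arithmetic of the interfaces.

The results have limits. The upper bounds concern exact data and give no estimate of the width or the weights. The lower bounds of Theorems 2 and 3 concern universality, whereas those of Theorems 1 and 4 concern the inverse map itself. We have not determined the degree for general planar curves, for general rationally dependent radii, or for two or more moving discs.

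## 7 Appendix

We collect the classical facts used above.

**Lemma 4** (Geronimus, Bernstein–Szegő; [17, Sections 1.5, 1.7, 3.1, 3.2]). *For $\rho\in(-1,1)^n$ define $A_0=1$ and*

$$A_j(x)=A_{j-1}(x)-\rho_jx^jA_{j-1}(1/x).$$

*Let $A=A_n$, and let B be the same polynomial for −ρ. Then the function (2) satisfies F(x, …, x) = B(x)/A(x), and*

$$A(x)B(1/x)+A(1/x)B(x)=2\prod_j(1-\rho_j^2).$$

*In particular, A and B are coprime, and $\operatorname{Re}F=\prod_j(1-\rho_j^2)/|A|^2$ on the unit circle. The coefficient of $x^n$ in A is $-\rho_n$. The map ρ ↦ A is a bijection, with rational inverse, onto the real polynomials of degree at most n that equal 1 at 0 and have no zero in the closed unit disc.*

**Lemma 5** ([18, Chapter 7, Section 11, and Chapter 12, Appendix C]). *Let Σ ⊂ ℝᵈ, d ≥ 3, be a smooth closed connected hypersurface. Let S be the single layer potential of the negative Laplacian. Its inner and outer normal derivatives are $\partial_\nu^\mp S=\pm\frac12I+K$.*

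*On Σ, both S and K are classical pseudodifferential operators of order −1, and S is elliptic. The spectrum of K on every $H^s(\Sigma)$ lies in [−½, ½]. The principal symbol of K is a nonzero constant times*

$$|\xi|^{-3}\big(|\xi|^2\operatorname{tr}\mathrm{II}-\mathrm{II}(\xi,\xi)\big),$$

*where II is the second fundamental form.*

At a point of Σ farthest from the origin, II is definite. Since d ≥ 3, the symbol of K is nonzero there.

**Lemma 6** ([12, Introduction, Section 4]). *In the hyperbolic plane the following hold.*

(i) *For an integer σ ≥ 1, the mean of $P_\beta^\sigma$ over the circle of radius δ about a is $\mathsf L_{\sigma-1}(\cosh\delta)P_\beta(a)^\sigma$.*

(ii) *A compactly supported measure that annihilates all complex powers of all Poisson kernels is zero.*

(iii) *For compactly supported integrable radial functions, the spherical transform is injective, has entire values, and turns the convolution*

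$$(f*h)(x)=\int f(a)\,h(\varphi_a(x))\,dm(a)$$

*into a product. This convolution is therefore commutative and associative, and has no zero divisors.*
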